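# Matching bounds on $\ell_1$-optimization sectional thresholds at small sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many Gaussian equations $\ell_1$-minimization needs to recover every vector with a given support. The system has $m=\alpha n$ equations and $n$ unknowns, the support has size $k=\beta n$, and $n\to\infty$. Stojnic bounded the corresponding *sectional* threshold from above using the ground state energy $\xi_{SK}$ of the Sherrington–Kirkpatrick (SK) model. We first give a closed-form upper bound that is strictly better along his entire curve. We then determine how much improvement is possible for small $\beta$. As $\beta\to0$, sectional recovery needs
$$2k\left(\xi_{SK}\sqrt{2\log(n/k)}+V+o(1)\right)$$
more equations than recovery of a single sign pattern. Here $V>0$ is an explicit functional of the zero-temperature Parisi measure. The earlier upper bound accounts for only $o(k)$ of these additional equations. The new closed-form bound accounts for all but $(2V+o(1))k$ of them.

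**Index Terms:** linear systems of equations; $\ell_1$-optimization; sectional thresholds; spin glasses.

## 1 Introduction

Consider the system $Ax=y$, where $A$ is an $m\times n$ matrix with i.i.d. standard normal entries and $y$ is generated by a $k$-sparse vector. We work in the linear regime $k=\lfloor\beta n\rfloor$, $m=\lfloor\alpha n\rfloor$, with $0<\beta<\alpha<1$ fixed. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. The recovery method is
$$\min\|x\|_1\quad\text{subject to}\quad Ax=y. \tag{1}$$

The *weak* threshold of (1) concerns a vector with fixed support and fixed signs. Donoho [7] computed it by polytope geometry, and Stojnic [2, 3] obtained it by Gaussian comparison; see also [8].

The *sectional* threshold fixes only the support. We say that (1) *sectionally succeeds* if every vector supported on the first $k$ coordinates is the unique solution for its own $y$. Let $\alpha^-_{sec}(\beta)$ be the supremum of the $\alpha$ at which this fails w.h.p., and $\alpha^+_{sec}(\beta)$ the infimum of those at which it holds w.h.p. A failure condition is an upper bound on the recoverable sparsity $\beta_{sec}$, and a success condition is a lower bound.

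The known results can be written with one function. For $g$ standard normal, set
$$\psi(\lambda)=E(|g|-\lambda)_+^2,\qquad F_\beta(\kappa)=\beta+\min_{\lambda\ge0}\{\kappa\beta\lambda^2+(1-\beta)\psi(\lambda)\}. \tag{2}$$
The function $F_\beta$ is continuous, concave and strictly increasing on $(0,\infty)$.

Let $G=(Z+Z^T)/\sqrt{2k}$, where $Z$ is a $k\times k$ standard Gaussian matrix, and let $H(x)=x^TGx/2$ be the SK Hamiltonian. Throughout, $b$ ranges over $\{-1,1\}^k$, and
$$\xi=\xi_{SK}=\lim_{k\to\infty}k^{-1}E\max_bH(b)\approx0.7632.$$

**Theorem 1** (Known thresholds and bounds).

1. [7, 2, 3, 8] *A vector with fixed support and signs is w.h.p. the unique solution of (1) if $\alpha>\alpha_w(\beta):=F_\beta(1)$. It is w.h.p. not the unique solution if $\alpha<\alpha_w(\beta)$.*
2. [2] *Problem (1) sectionally succeeds w.h.p. if*
$$\alpha>\min_{\lambda\ge0}\{\beta(1+2\sqrt{2/\pi}\,\lambda+\lambda^2)+(1-\beta)\psi(\lambda)\}.$$
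3. [1] *Problem (1) sectionally fails w.h.p. if $\alpha<F_\beta(\kappa_H)$, where*
$$\kappa_H=\left(1+\xi\sqrt{\beta/(1-\alpha)}\right)^2.$$

The lower bound in part 2 was raised slightly in [4], and [6] lists the sectional threshold among the applications of fully lifted duality. Variational formulas have recently been proved for the free energies of related perceptron and Hopfield models [18, 19, 20]. We do not use them, and we know of no earlier determination of the gap between the sectional and weak thresholds as $\beta\to0$.

Our question is how far part 3 can be improved. Theorem 2 replaces $\kappa_H$ by a strictly larger closed-form quantity for all $\alpha,\beta$. Theorem 3 shows that
$$\alpha^\pm_{sec}(\beta)=\alpha_w(\beta)+2\beta\left(\xi\sqrt{2\log(1/\beta)}+V+o(1)\right)\qquad(\beta\to0), \tag{3}$$
with $V$ defined in (10). Thus the SK constant, which entered [1] through an inequality, is the true coefficient of the leading correction.

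Section 2 gives the closed-form bound, and Section 3 proves (3). Section 4 contains numerical values, and Section 5 discusses the results.

## 2 Upper-bounding $\beta_{sec}$

Write $A=[A_1\ A_2]$, where $A_1$ has $k$ columns, and put
$$N=n-k,\qquad D=n-m,\qquad d=m-k=N-D.$$
Unmarked norms are Euclidean norms of vectors and operator norms of matrices.

### 2.1 Deterministic part

To a sign pattern $b$ attach the set
$$L_b=\{A_2^T\nu:A_1^T\nu=b\}=\{z\in\mathbb R^N:(b,z)\perp\ker A\}.$$
Almost surely $A_1$ is injective and $L_b$ is an affine subspace of dimension $d$. The standard dual certificate criterion [9] then gives two facts.

- If $L_b$ misses $[-1,1]^N$, a vector with sign pattern $b$ does not solve (1).
- If $L_b$ meets $(-1,1)^N$, every $x$ supported on the first $k$ coordinates with $b_ix_i\ge0$ for all $i\le k$ is the unique solution.

Decompose $\nu$ into its components orthogonal and parallel to $\ker A_1^T$. This gives
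$$L_b=\sqrt{\kappa_bk/d}\;h+\operatorname{range}(Y),\qquad \kappa_b=\frac dk\,b^T(A_1^TA_1)^{-1}b. \tag{4}$$
For each fixed $b$, conditionally on $A_1$, the vector $h\in\mathbb R^N$ and the $N\times d$ matrix $Y$ are independent and standard Gaussian.

### 2.2 Probabilistic part

We choose the sign pattern for which $L_b$ is farthest from the origin. The first lemma converts that distance into a failure condition. The device of comparing with a weak threshold in altered dimensions is taken from [1].

**Lemma 1.** *Suppose that $\alpha<F_\beta(\kappa)$ and that w.h.p. $\max_b\operatorname{dist}(0,L_b)^2\ge\kappa kD/d$. Then (1) sectionally fails w.h.p.*

*Proof.* Put $\rho_n^2=\kappa kD/d$. Let $p_n(\rho)$ be the probability that a uniformly random $d$-dimensional affine subspace at distance $\rho$ from the origin meets $[-1,1]^N$.

Replacing $A_2$ by $A_2O$, with $O$ orthogonal, rotates all the $L_b$ and preserves their distances. The farthest one, with ties broken lexicographically in $b$, is therefore uniform given its distance. It suffices to prove that $\sup_{\rho\ge\rho_n}p_n(\rho)\to0$.

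Take $0<\kappa'<\kappa$ with $\alpha<F_\beta(\kappa')$. Consider an auxiliary Gaussian system with fixed signs and dimensions
$$k'=\lfloor\kappa'k\rfloor,\qquad m'=d+k',\qquad n'=N+k'.$$
The inequality $\alpha<F_\beta(\kappa')$ is exactly its weak failure condition. Hence its affine subspace $L'\subset\mathbb R^N$ misses the open cube w.h.p.

The subspace $L'$ has dimension $d$ and a rotation-invariant law. By (4), its squared distance is $k'$ times a ratio of independent chi-square variables with $D$ and $d+1$ degrees of freedom. So its distance is less than $\rho_n$ w.h.p.

If a subspace meets the closed cube, scaling it by a factor in $(0,1)$ makes it meet the open cube. Therefore
$$P\big(\operatorname{dist}(0,L')<\rho_n\big)\sup_{\rho\ge\rho_n}p_n(\rho)\le P\big(L'\cap(-1,1)^N\ne\emptyset\big)\to0.\qquad\square$$

Define
$$\kappa_J=\left(\xi\sqrt{\frac{\beta(1-\beta)}{(\alpha-\beta)(1-\alpha)}}+\sqrt{1+\frac{\xi^2\beta}{\alpha-\beta}}\right)^2. \tag{5}$$

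**Lemma 2.** *If $0<\kappa<\kappa_J$, then w.h.p. $\max_b\operatorname{dist}(0,L_b)^2\ge\kappa kD/d$.*

*Proof.* Put $\rho^2=\kappa kD/d$. Realize $\ker A$ as $\{(W_1q,W_2q):q\in\mathbb R^D\}$, where $W_1$ and $W_2$ are independent standard Gaussian matrices with $k$ and $N$ rows. Every $z\in L_b$ satisfies $b^TW_1q=-z^TW_2q$. It is thus enough to show that
$$\mathcal T=\max_{b,\ \|q\|=1}\left(b^TW_1q-\rho\|W_2q\|\right)$$
is positive w.h.p.

As in [5], we compare the bilinear term with two independent quadratic forms. Let $G'$ be an independent $D\times D$ analogue of $G$. Write $R=b^Tb'/k$ and $R'=q^Tq'$. The process $b^TW_1q$ has covariance $kRR'$. The process $H(b)+\frac12\sqrt{kD}\,q^TG'q$ has the same variance and the larger covariance $k(R^2+R'^2)/2$.

Apply Slepian's inequality conditionally on $W_2$, and use $2\rho\|W_2q\|\le\|W_2q\|^2/p+p\rho^2$. For every $p>0$ this gives
$$E\mathcal T\ge\xi k+\tfrac12\left(E\Lambda-p\rho^2\right)-o(n), \tag{6}$$
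where $\Lambda$ is the largest eigenvalue of $X=\sqrt{kD}\,G'-W_2^TW_2/p$. Choose
$$y_0=\sqrt{D/(k+\rho^2)},\qquad p=\sqrt N/\rho-y_0.$$
Both numbers have positive limits.

By asymptotic freeness [16], $X/D$ has a compactly supported limiting spectral law. The inverse of its Cauchy transform is
$$K(y)=\frac1y+\frac kD\,y-\frac{N}{D(p+y)},$$
with the coefficients replaced by their limits. To the right of the support, the Cauchy transform $\mathfrak g$ is positive and analytic. The identity $K(\mathfrak g(x))=x$ therefore extends from large $x$ to that whole half-line. It follows that the right edge of the support is at least $\inf_{y>0}K(y)$.

The function
$$Dy^2K'(y)=-D+ky^2+Ny^2/(p+y)^2$$
is increasing and vanishes at $y_0$, so the infimum is $K(y_0)$. Since $\|X\|/D$ is bounded in $L^2$, we get $E\Lambda\ge DK(y_0)-o(n)$. Substitution in (6) yields
$$E\mathcal T\ge\xi k+\sqrt{D(k+\rho^2)}-\rho\sqrt N-o(n). \tag{7}$$

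The main term of (7) is strictly decreasing in $\rho$, because $D<N$. It vanishes at
$$\rho_0=\frac{\xi k\sqrt N+\sqrt{Dk(d+\xi^2k)}}d,$$
and $\rho_0^2d/(kD)\to\kappa_J$. Thus $\liminf E\mathcal T/n>0$. Finally, $\mathcal T$ is a $\sqrt{k+\rho^2}$-Lipschitz function of $(W_1,W_2)$, so Gaussian concentration completes the proof. $\square$

**Theorem 2** (Sectional threshold, closed-form upper bound). *Let $A$ have i.i.d. standard normal entries and let $0<\beta<\alpha<1$. If $\alpha<F_\beta(\kappa_J)$, then (1) sectionally fails w.h.p. The condition is equivalent to*
$$\alpha-\beta+\beta\kappa_J>(1-\beta)\sqrt{\frac2\pi}\,\frac{e^{-\lambda^2/2}}{\lambda},\qquad\lambda=\sqrt2\,\operatorname{erfinv}\frac{1-\alpha}{1-\beta}. \tag{8}$$

*Proof.* Apply Lemmas 1 and 2 with $\kappa$ slightly below $\kappa_J$. For the second form, note that the minimizer in (2) solves
$$\kappa\beta\lambda=(1-\beta)E(|g|-\lambda)_+ . \tag{9}$$
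At this point $F_\beta(\kappa)=\beta+(1-\beta)P(|g|>\lambda)$. Solving $F_\beta(\kappa)=\alpha$ for $\kappa$ and using monotonicity gives (8). $\square$

Comparing terms shows that $\kappa_J>\kappa_H$ always. Every point on the curve of [1] is therefore interior to the new failure region.

## 3 Matching bounds for small $\beta$

When $\beta$ is small, $\kappa_b$ is an SK energy perturbed by $\|Gb\|^2$. We first compute the effect of this perturbation and then transfer it to $\max_b\kappa_b$. Finally, we show that choosing the signs with knowledge of $A_2$ changes the threshold by only $o(k)$ equations.

### 3.1 A perturbed SK ground state

Let $\gamma$ be a nonnegative, nondecreasing, right-continuous, integrable function on $[0,1)$. Let $\Phi_\gamma$ solve
$$\partial_s\Phi+\tfrac12\left(\partial_x^2\Phi+\gamma(s)(\partial_x\Phi)^2\right)=0,\qquad\Phi(1,x)=|x|,$$
and put $\mathcal P(\gamma)=\Phi_\gamma(0,0)-\frac12\int_0^1s\gamma(s)\,ds$. The functional $\mathcal P$ is $L^1$-continuous and its minimum is $\xi$ [10]. The minimizer $\gamma_*$ is unique and is not identically zero [11]. Define
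$$\chi_*(q)=\int_q^1\gamma_*(s)\,ds,\qquad V=\int_0^1\chi_*^2-\left(\int_0^1\chi_*\right)^2>0. \tag{10}$$

We need the following form of Guerra's bound [14].

**Lemma 3.** *Let $\hat\gamma=c_j$ on $[s_{j-1},s_j)$, where $0=s_0<\dots<s_l=1$ and $0<c_1<\dots<c_l$. Let $U$ and $f$ be continuous, with $f$ bounded below. Suppose that $x^Tz+U(x)\le\sum_if(z_i)$ for all $z$ and all $\|x\|^2=k$. Define $f_l=f$ and*
$$f_{j-1}(z)=c_j^{-1}\log E\exp\left(c_jf_j(z+\sqrt{s_j-s_{j-1}}\,g)\right).$$
*Then*
$$\frac1kE\max_{\|x\|^2=k}(H(x)+U(x))\le f_0(0)-\frac12\int_0^1s\hat\gamma(s)\,ds.$$

*Proof.* Restrict $x$ to a finite set $\Sigma$. For $B>c_l$, take Ruelle cascade weights $v_a$ with parameters $c_j/B$ and overlaps $Q\in\{s_0,\dots,s_l\}$. Take independent Gaussian fields $z_i(a)$ with covariance $Q$, and $y(a)$ with covariance $kQ^2/2$.

The process $H(x)+y(a)$ has the same variance as $x^Tz(a)$ and larger covariances. Gaussian interpolation gives
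$$E\log\sum_{a,x}v_ae^{B(H(x)+U(x)+y(a))}\le E\log\sum_{a,x}v_ae^{B(x^Tz(a)+U(x))}.$$
Apply the cascade recursion [13, Theorem 2.9], truncating $f$ from above and using monotone convergence. The left side is at least $BE\max_\Sigma(H+U)+\frac{Bk}2\int s\hat\gamma$. The right side is at most $\log|\Sigma|+Bkf_0(0)$. Divide by $B$, let $B\to\infty$, and then let $\Sigma$ increase to a dense set. $\square$

**Lemma 4.** *There are constants $C,t_0>0$ such that, for each fixed $t\in(0,t_0)$, w.h.p.*
$$\left|\frac1k\max_b\left(H(b)+\frac t2\|Gb\|^2\right)-\xi-\frac t2\left(1+3\xi^2+3V\right)\right|\le Ct^2.$$

*Proof of the upper bound.* W.h.p. $\|G\|\le3$ and $\max_b|H(b)|\le(\xi+o(1))k$. Given $b$, let
$$y=Gb-\frac{2H(b)}k\,b,\qquad x=\frac{b+ty}{\sqrt{1+t^2\|y\|^2/k}}.$$
Then $y\perp b$, $\|x\|^2=k$, and $\|Gb\|^2=\|y\|^2+4H(b)^2/k$. Moreover,
$$H(x)=H(b)+t\|y\|^2+O(t^2k),\qquad\|x\|_1\ge b^Tx\ge k-t^2\|y\|^2/2.$$
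Put $U(x)=(\|x\|_1-k)/t$ and $S_t=\max_{\|x\|^2=k}(H+U)$. We have shown that
$$\max_b\left(H(b)+\tfrac t2\|Gb\|^2\right)\le S_t+\left(2t\xi^2+O(t^2)+o(1)\right)k. \tag{11}$$

To bound $S_t$ we construct an exact solution of the Parisi equation with a quadratic term in its terminal condition. The change of variables is a form of the Appell transformation for the heat equation.

Let $\gamma$ be a positive nondecreasing step function, and set
$$\chi(\tau)=\int_\tau^1\gamma,\qquad\bar\chi=\int_0^1\chi,\qquad v=\int_0^1\chi^2-\bar\chi^2.$$
Let $r(\tau)=r_1+t\chi(\tau)$, with $r_1>0$ chosen so that $\int_0^1r^{-2}=1$. For small $t$ this is possible, and
$$r=1+t(\chi-\bar\chi)+O(t^2).$$
The range of $t$ and all constants below depend only on an upper bound for $\chi(0)$. Put
$$\theta=1-t\xi,\qquad s(\tau)=\int_0^\tau r^{-2},\qquad\hat\gamma(s(\tau))=\gamma(\tau)/\theta.$$

Use $|x_i|u\le au^2/2+x_i^2/(2a)$ with $u=|z_i|+1/t$ and $a=t\theta r_1$. It shows that the hypothesis of Lemma 3 holds for
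$$f(z)=\theta r_1|z|+\frac{t\theta r_1}2z^2+c_0,\qquad c_0=\frac{(1-\theta r_1)^2}{2t\theta r_1}.$$
Now define
$$\hat\Phi(s(\tau),z)=\theta\,\Phi_\gamma(\tau,r(\tau)z)+\frac{t\theta r(\tau)}2z^2+\frac{t\theta}2\int_\tau^1r^{-1}+c_0.$$
Then $\hat\Phi(1,\cdot)=f$. Write $\Phi=\Phi_\gamma$. Since $r'=-t\gamma$ and $\partial_s=r^2\partial_\tau$, we have
$$\hat\Phi_s=\theta r^2\left(\Phi_\tau-t\gamma z\Phi_x-\tfrac12t^2\gamma z^2\right)-\tfrac12t\theta r,$$
$$\hat\Phi_z=\theta r(\Phi_x+tz),\qquad\hat\Phi_{zz}=\theta r^2\Phi_{xx}+t\theta r.$$
Hence $\hat\Phi_s+\frac12(\hat\Phi_{zz}+\hat\gamma\hat\Phi_z^2)=0$.

On an interval where $\hat\gamma=c_j$, the function $e^{c_j\hat\Phi}$ evaluated along Brownian motion is a positive local martingale, hence a supermartingale. Backward induction gives $f_0(0)\le\hat\Phi(0,0)$.

We have $\theta r_1=1-t(\xi+\bar\chi)+O(t^2)$ and $\Phi_\gamma(0,0)=\mathcal P(\gamma)+\bar\chi/2$. Therefore
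$$\hat\Phi(0,0)=\theta\left(\mathcal P(\gamma)+\tfrac12\bar\chi\right)+\tfrac t2+\tfrac t2(\xi+\bar\chi)^2+O(t^2).$$
Also $\int_\tau^1\gamma r^{-2}=\chi(\tau)/(r_1r(\tau))$, so
$$\int_0^1s\hat\gamma\,ds=\frac1{\theta r_1}\int_0^1\chi r^{-3}\,d\tau=\bar\chi+t\bar\chi(\xi+\bar\chi)-3tv+O(t^2).$$
Lemma 3 now gives
$$ES_t/k\le\theta\mathcal P(\gamma)+\tfrac t2(1+\xi^2+3v)+O(t^2).$$
Letting $\gamma\to\gamma_*$ in $L^1$, we obtain
$$ES_t/k\le\xi+\tfrac t2(1-\xi^2+3V)+O(t^2).$$
Gaussian concentration of $S_t$ and (11) prove the upper bound.

*Proof of the lower bound.* We sample $b$ from a Gibbs measure. Let $\widetilde H$ be an independent centered Gaussian process with covariance $k\sum_{p\ge1}4^{-p}R^p$. Let $\langle\cdot\rangle$ be the Gibbs average for $H+\varepsilon\widetilde H$ at inverse temperature $B$. Write $R_{ij}$ for the overlaps of independent samples.

We have $\operatorname{Var}(Gb)_i=1+1/k$ and $\operatorname{Cov}((Gb)_i,H(b'))=b_i'\,b^Tb'/k$. Gaussian integration by parts, used once and twice respectively, gives
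$$\frac{E\langle H\rangle}k=\frac B2E\langle1-R_{12}^2\rangle,$$
$$\frac{E\langle\|Gb\|^2\rangle}k=1+\frac1k+B^2E\langle1-3R_{12}^2+2R_{12}R_{13}R_{23}\rangle. \tag{12}$$

For $\varepsilon>0$ the model is generic. Its overlap array therefore converges in law to an ultrametric array satisfying the Ghirlanda–Guerra identities. The limiting law of $R_{12}$ is the minimizer $\mu=\mu_{B,\varepsilon}$ of the Parisi functional, a measure on $[0,1]$ [13, Chapter 2 and Section 3.7].

In the limit, the law of $R_{13}$ given $R_{12}$ is $(\mu+\delta_{R_{12}})/2$. By ultrametricity, each of the three arrangements of $(x,x,y)$ with $x<y$ has weight $\frac12\mu(dx)\mu(dy)$. The remaining mass is on triples of equal overlaps. Consequently
$$E\langle R_{12}R_{13}R_{23}\rangle\to\int x^3\,d\mu-\frac12\iint_{x<y}(y-x)^2(y+2x)\,d\mu\,d\mu.$$
The last expectation in (12) thus tends to $\iint J\,d\mu\,d\mu$. Here $J$ is symmetric and, for $x\le y$,
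$$J(x,y)=1-\tfrac32(x^2+y^2)+\tfrac32x^2y+\tfrac12y^3=3\int_0^1(1-x\vee q)(1-y\vee q)\,dq.$$
Set $\gamma_{B,\varepsilon}(s)=B\mu([0,s])$ and
$$\chi_{B,\varepsilon}(q)=\int_q^1\gamma_{B,\varepsilon}=B\int(1-x\vee q)\,d\mu(x).$$
We obtain
$$\frac{E\langle H\rangle}k\to\int_0^1\chi_{B,\varepsilon},\qquad\frac{E\langle\|Gb\|^2\rangle}k\to1+3\int_0^1\chi_{B,\varepsilon}^2. \tag{13}$$

Now send $\varepsilon\to0$ and then $B\to\infty$. The Gibbs entropy is at most $k\log2$. So the first limit in (13) is within $\log2/B+O(\varepsilon)$ of $\xi$.

At fixed $B$, the Parisi functional converges uniformly in $\mu$ as $\varepsilon\to0$. The SK minimizer is unique [12], so compactness gives $\mu_{B,\varepsilon}\to\mu_{B,0}$ weakly. By [10, Section 3], every sequence $B\to\infty$ has a subsequence along which $\gamma_{B,0}$ converges almost everywhere to a minimizer of $\mathcal P$. That minimizer is $\gamma_*$.

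For any $\gamma$ and its associated $\chi$,
$$\int_0^1\chi^2-\left(\int_0^1\chi\right)^2=\iint_{q<q'}\left(\int_q^{q'}\gamma\right)^2dq\,dq'.$$
Fatou's lemma therefore gives $\liminf\int\chi_{B,\varepsilon}^2\ge\xi^2+V$ in this iterated limit. A maximum dominates every Gibbs average, so
$$\liminf_{k\to\infty}\frac1kE\max_b\left(H(b)+\tfrac t2\|Gb\|^2\right)\ge\xi+\tfrac t2(1+3\xi^2+3V).$$

This maximum is $O(\sqrt k)$-Lipschitz in $Z$ on $\{\|G\|\le3\}$, whose complement has exponentially small probability. Its absolute value is always at most $k(\|G\|+\|G\|^2)$. It is therefore within $o(k)$ of its mean w.h.p. $\square$

We also need the familiar fact that near-optimal SK configurations have small entropy. We include a proof.

**Lemma 5.** *For every $\delta>0$ there is $\eta>0$ such that w.h.p. the set $T_\eta=\{b:H(b)\ge(\xi-\eta)k\}$ has at most $e^{\delta k}$ elements.*

*Proof.* Let $H'$ be an independent copy of $H$, and let $T$ be any set of more than $e^{\delta k}$ sign patterns. By the volume bound for Hamming balls, for large $k$ it contains $e^{\delta k/2}$ points whose pairwise overlaps satisfy $|R|\le1-\delta'$. Here $\delta'>0$ depends only on $\delta$.

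Sudakov's minoration and concentration give $c=c(\delta)>0$ such that $\max_TH'\ge ck$ with probability tending to one, uniformly in $T$. Take $\eta=c^2/4$ and condition on $H$. If $|T_\eta|>e^{\delta k}$, then with conditional probability tending to one,
$$\max_b(H+cH')\ge(\xi+3c^2/4)k.$$
But $H+cH'$ has the law of $\sqrt{1+c^2}\,H$, and $\xi\sqrt{1+c^2}\le\xi+c^2/2$. So the displayed event has probability tending to zero. $\square$

### 3.2 The inverse Gram matrix

Put $\sigma^2=\beta/(\alpha-\beta)$, the limit of $k/d$.

**Lemma 6.** *For all sufficiently small $\sigma$, one can couple $A_1$ and $G$, independently of $A_2$, so that w.h.p.*
$$\left\|d(A_1^TA_1)^{-1}-I-\sigma G-\tfrac23\sigma^2(G^2-I)\right\|\le C\sigma^3,$$
*where $C$ is an absolute constant.*

*Proof.* Both $d(A_1^TA_1)^{-1}$ and $G$ are orthogonally invariant. Give them the same Haar eigenvectors, with the eigenvalues in the same order. The Wigner and Marchenko–Pastur laws hold, and the extreme eigenvalues converge to the edges [17]. So the ordered eigenvalues are uniformly close to the quantiles of the limiting laws, and it remains to compare those quantiles.

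Let $c=\beta/\alpha$, so that $\sqrt c=\sigma+O(\sigma^3)$. The limiting law for $G$ is that of $x=2\cos\varphi$, where $\varphi\in[0,\pi]$ has density $\frac2\pi\sin^2\varphi$. For the inverse Gram matrix it is the law of
$$\frac{1-c}{1+c-2\sqrt c\cos\omega},\qquad\text{where }\omega\in[0,\pi]\text{ has density }\frac2\pi\,\frac{\sin^2\omega}{1+c-2\sqrt c\cos\omega}.$$
Equating distribution functions gives
$$\int_0^\varphi\sin^2u\,du=\int_0^\omega\sin^2u\,du+\tfrac23\sqrt c\sin^3\omega+O(c\sin^3\omega).$$
The error bound is uniform near $\pi$ because both densities have mass one. Hence $\varphi=\omega+\frac23\sqrt c\sin\omega+O(c\sin\omega)$, and
$$2\cos\omega=x+\tfrac13\sqrt c\,(4-x^2)+O(c).$$
Substitution gives, uniformly in $\omega$,
$$\frac{1-c}{1+c-2\sqrt c\cos\omega}=1+\sqrt c\,x+\tfrac23c(x^2-1)+O(c^{3/2}).\qquad\square$$

Thus w.h.p., simultaneously for all $b$,
$$\kappa_b=1-\tfrac23\sigma^2+\frac{2\sigma}k\left(H(b)+\frac\sigma3\|Gb\|^2\right)+O(\sigma^3). \tag{14}$$
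Lemma 4 with $t=2\sigma/3$ yields
$$\max_b\kappa_b=1+2\xi\sigma+2(\xi^2+V)\sigma^2+O(\sigma^3). \tag{15}$$

### 3.3 Lower-bounding $\beta_{sec}$

The last ingredient is a failure estimate for one sign pattern. Conditioning on $A_1$ is what allows a surplus of order $k$ equations to give a failure probability exponentially small in $k$, even though $m/k$ is large.

**Lemma 7.** *Let $\lambda,\zeta>0$. On the event $d-1-\kappa_bk\lambda^2\ge(\sqrt{N\psi(\lambda)}+\zeta)^2$, we have*
$$P\left(L_b\cap(-1,1)^N=\emptyset\mid A_1\right)\le e^{-\zeta^2/2}.$$

*Proof.* Put $a=\sqrt{\kappa_bk/d}$ and $a'=\sqrt{\lambda^{-2}-a^2}$. The hypothesis ensures that $a'$ is real. In the notation of (4), let
$$\mathcal Z=\max_{\|w\|=1}\left(a\,h^Tw-a'\|Y^Tw\|-\|w\|_1\right).$$
If $L_b$ misses the open cube, separation gives a unit vector $w$ with $Y^Tw=0$ and $a\,h^Tw\ge\|w\|_1$. Then $\mathcal Z\ge0$.

Gordon's inequality [15] allows us, for an upper bound on $E\mathcal Z$, to replace $-\|Y^Tw\|$ by $g_N^Tw-\|g_d\|$. Here $g_N$ and $g_d$ are independent standard Gaussian vectors of the indicated dimensions. The vector $ah+a'g_N$ has the law of $g_N/\lambda$, and $E\|g_d\|\ge\sqrt{d-1}$. Hence
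$$\lambda E\mathcal Z\le E\|(|g_N|-\lambda)_+\|-\lambda a'\sqrt{d-1}\le\sqrt{N\psi(\lambda)}-\sqrt{d-1-\kappa_bk\lambda^2}\le-\zeta.$$
Since $\lambda\mathcal Z$ is $1$-Lipschitz in $(h,Y)$, Gaussian concentration proves the claim. $\square$

From now on $o(1)$ refers to $\beta\to0$, taken after $n\to\infty$. Let $\lambda(\kappa)$ solve (9), and put $\lambda_0=\lambda(1)$. With $\phi$ the standard normal density,
$$E(|g|-\lambda)_+\sim2\phi(\lambda)/\lambda^2,\qquad\psi(\lambda)\sim4\phi(\lambda)/\lambda^3\qquad(\lambda\to\infty).$$
So (9) gives $\lambda(\kappa)^3e^{\lambda(\kappa)^2/2}\sim\sqrt{2/\pi}/(\kappa\beta)$, uniformly for $\kappa\in[1,2]$. In particular,
$$\lambda_0=\sqrt{2\log(1/\beta)}+o(1),\qquad\frac{(1-\beta)\psi(\lambda_0)}\beta=2+o(1). \tag{16}$$
If also $\kappa\downarrow1$, then $\lambda(\kappa)^2=\lambda_0^2+o(1)$. Since $F_\beta'(\kappa)=\beta\lambda(\kappa)^2$, it follows that
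$$F_\beta(\kappa)=\alpha_w(\beta)+\beta\left((\kappa-1)\lambda_0^2+o(1)\right). \tag{17}$$

**Theorem 3** (Sectional threshold, matching bounds). *Let $A$ have i.i.d. standard normal entries and let $V$ be as in (10). For every real $u\ne2V$ there is $\beta_0>0$ with the following property. Fix $0<\beta<\beta_0$, set*
$$\alpha=\alpha_w(\beta)+\beta\left(2\xi_{SK}\sqrt{2\log(1/\beta)}+u\right),$$
*and let $n\to\infty$.*

1. *If $u<2V$, then (1) sectionally fails w.h.p.*
2. *If $u>2V$, then (1) sectionally succeeds w.h.p.*

*Consequently (3) holds.*

*Proof.* By (2) and (16),
$$\sigma^{-2}=\lambda_0^2+2\xi\lambda_0+u+2+o(1). \tag{18}$$
Thus $\sigma\lambda_0^2=\lambda_0-\xi+o(1)$ and $\sigma^2\lambda_0^2=1+o(1)$. Every $\kappa$ of the form on the right of (15) therefore satisfies
$$(\kappa-1)\lambda_0^2=2\xi\lambda_0+2V+o(1). \tag{19}$$

*Failure.* Let $u<2V$ and choose $b$ to maximize $\kappa_b$. This choice depends only on $A_1$. By (4), $\operatorname{dist}(0,L_b)^2$ is $\kappa_bk/d$ times a chi-square variable with $D$ degrees of freedom. So the distance hypothesis of Lemma 1 holds with
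$$\kappa=1+2\xi\sigma+2(\xi^2+V)\sigma^2-C\sigma^3$$
for a large absolute constant $C$. By (17) and (19), $\alpha<F_\beta(\kappa)$ for small $\beta$. Lemma 1 proves part 1.

*Success.* Let $u>2V$ and put $\delta=(\sqrt{2+u-2V}-\sqrt2)/2$. Lemma 5 supplies $\eta>0$, independent of $\beta$, such that w.h.p. $|T_\eta|\le e^{\delta^2k/4}$.

Condition on $(A_1,G)$, on the event where this bound, $\|G\|\le3$, (14) and (15) all hold. By (18) and (19), every $b$ satisfies
$$\frac{d-1}k-\kappa_b\lambda_0^2\ge2+u-2V-o(1).$$
By (16), $N\psi(\lambda_0)/k=2+o(1)$. So for small $\beta$ and large $n$, Lemma 7 applies to every $b$ with $\lambda=\lambda_0$ and $\zeta=\delta\sqrt k$.

For $b\notin T_\eta$, equation (14) gives the stronger bound $\kappa_b\le1+2(\xi-\eta)\sigma+O(\sigma^2)$. Hence
$$\frac{d-1}k-\kappa_b\lambda_0^2\ge2\eta\lambda_0-O(1).$$
The right side tends to infinity as $\beta\to0$. For these patterns Lemma 7 therefore applies with $\zeta=2\sqrt k$.

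The conditional probability that some $L_b$ misses the open cube is thus at most
$$e^{\delta^2k/4}e^{-\delta^2k/2}+2^ke^{-2k}\to0.$$
This proves part 2. Adding equations preserves success, so (3) follows. $\square$

**Remark.** The same expansions measure the accuracy of each closed-form bound.

- For $\kappa_H$ we have $\kappa_H-1=O(\sqrt\beta)$, and (17) applies directly.
- For $\alpha$ as in Theorem 3, $\kappa_J=1+2\xi\sigma+2\xi^2\sigma^2+O(\sigma^3)$. This is (15) with $V$ deleted.
- The minimizer in part 2 of Theorem 1 solves (9) with $\kappa=1+\sqrt{2/\pi}/\lambda$, so it equals $\lambda_0+o(1)$.

With $\ell=\sqrt{2\log(1/\beta)}$, the curves are located as follows.

| Curve | $(\alpha-\alpha_w(\beta))/\beta$ as $\beta\to0$ |
|---|---|
| Failure bound of [1] | $o(1)$ |
| Failure bound of Theorem 2 | $2\xi\ell+o(1)$ |
| True threshold | $2\xi\ell+2V+o(1)$ |
| Success bound of [2] | $2\sqrt{2/\pi}\,\ell+o(1)$ |

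## 4 Numerical results

The next table gives approximate values of the three closed-form bounds on $\beta_{sec}$, evaluated with $\xi=0.7632$. No proof depends on these values.

| $\alpha$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Upper bound of [1] | 0.0163 | 0.0662 | 0.133 | 0.222 | 0.351 |
| Upper bound of Theorem 2 | 0.0120 | 0.0517 | 0.110 | 0.192 | 0.324 |
| Lower bound of [2] | 0.0112 | 0.0481 | 0.102 | 0.180 | 0.308 |

At these points the new upper bound is within about eight percent of the lower bound. It removes roughly 60 to 85 percent of the gap between the other two rows. The lifted lower bounds of [4] narrow the remainder slightly. The comparison agrees with the expectation, stated in [1], that the true threshold is nearer to the lower bounds.

## 5 Discussion

For Gaussian matrices we improved the upper bound of [1] at every aspect ratio, and located the sectional threshold to within $o(k)$ equations as $k/n\to0$. In that regime no argument can improve the failure bound of Theorem 2 by more than $(2V+o(1))k$ equations.

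The proofs show where the earlier bound loses. In [1] the signs are optimized against a Gaussian matrix with $n-m$ rows, which gives a relative gain of order $\sqrt{k/(n-m)}$. Optimizing them against the inverse Gram matrix of the support gives a gain of order $\sqrt{k/m}$. Theorem 3 shows that this second choice is optimal up to $o(k)$ equations, although it ignores every column outside the support.

We have not determined the threshold at fixed $\beta$, quantified the $o(1)$ in (3), or evaluated $V$ numerically. The proofs use rotational invariance, so other matrix ensembles would need additional arguments.
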